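\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}[prp]{Lemma}
\newtheorem{cor}[prp]{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Undecidability of dimension-free entropy power inequalities
of Costa type with two gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal with finite second moment is divided into $k$ blocks of equal
length, each block receives its own gain, and white Gaussian noise is
added. Payar\'o and Palomar proved that the entropy power of the output
is concave in the gains. We ask which other linear inequalities, with
rational coefficients and finitely many rational gain vectors, hold for
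all signals and all block lengths. For $k=1$, known results on
superposition codes leave only the consequences of Costa's concavity and
of monotonicity. We prove that for every $k\ge2$ the question is
undecidable. As a consequence, no recursively enumerable list of valid
polynomial inequalities implies all the valid linear ones, and there is
no computable bound on the block length needed for a counterexample. The
proof combines the Hessian formula of Payar\'o and Palomar with the
theorem $\mathrm{MIP}^*=\mathrm{RE}$.
\end{abstract}

\section{Introduction}

A random vector $Y\in\R^n$ with differential entropy $h(Y)$, in nats, has
entropy power
\[
N(Y)=\frac{1}{2\pi e}\exp\Big(\frac2n h(Y)\Big).
\]
Shannon's entropy power inequality (EPI) \cite{shannon} states that $N$
is superadditive on sums of independent vectors. Its form does not depend
on $n$. This is what makes it useful in converse proofs, where $n$ is the
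length of an unknown code.

\subsection{Costa's EPI and its multivariate form}

Let $W$ be a standard Gaussian vector independent of $X$. Costa's EPI
\cite{costa}, in the version that scales the signal, says that
$N(\sqrt\lambda X+W)$ is concave in $\lambda\ge0$. Payar\'o and Palomar
\cite{pp08,pp09} replaced $\lambda$ by a diagonal matrix $\Lambda$. They
computed the Hessian of $N(\Lambda^{1/2}X+W)$ and deduced joint concavity
in the diagonal entries.

Several related extensions followed. A matrix-weighted inequality was
proposed in \cite{llps} and corrected in \cite{chw}, a strong EPI that
contains Costa's was proved in \cite{courtade}, and the dependence on a
matrix signal-to-noise ratio was studied in \cite{rpd}. It is natural to
ask whether this process can end with a complete list of inequalities.

For a scalar gain it has already ended. The mutual information of
Gaussian superposition codes is known at every signal-to-noise ratio
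\cite{mgs,bs}, and these codes approach every curve that Costa's EPI and
monotonicity permit.

\subsection{Undecidability in information theory}

Conditional inequalities for discrete entropies were shown to be
undecidable by Li \cite{li} and by K\"uhne and Yashfe \cite{ky}. Chen
\cite{chen} recently proved the same for unconditional linear
inequalities, with a fixed number of variables large enough to describe a
universal machine.

The closest earlier result in a Gaussian setting is due to Wydaeghe
\cite{wyd}, who showed that the capacities of Gaussian networks with many
users or relays are uncomputable. That proof applies the theorem
$\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen
\cite{mip}, with the block length serving as the size of the unknown
matrices. We use \cite{mip} in the same way. In \cite{wyd}, however, each
unknown matrix has its own pair of senders, and the constraints are
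imposed by interfering links. Our model has only two parallel channels
and no interference, so it needs a different encoding.

\subsection{Aim of the paper}

Fix the number of gains $k$. An \emph{input of block length $d$} is a
random vector $X=(X_1,\dots,X_k)$ with $X_a\in\R^d$ and $\E|X|^2<\infty$.
The blocks may be dependent. For $\lambda\in[0,\infty)^k$ put
\[
\Lambda=\diag(\lambda_1I_d,\dots,\lambda_kI_d),\qquad
N_X(\lambda)=N(\Lambda^{1/2}X+W).
\]
This is the channel of \cite{pp08} with $k$ components, used $d$ times.
A \emph{linear EPI with $k$ gains} is an inequality
\begin{equation}\label{eq:epi}
\sum_r c_r\,N_X(\lambda^{(r)})\ge0,
\end{equation}
with finitely many $c_r\in\Q$ and $\lambda^{(r)}\in\Q_{\ge0}^k$. It is
\emph{valid} if it holds for every $d$ and every input of block length
$d$. Constant terms are included, since $N_X(0)=1$. The concavity theorem
of \cite{pp08} is a family of valid linear EPIs with three terms each.

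Our goal is to find out how far that family can be enlarged. Theorem
\ref{thm:main} shows that validity of \eqref{eq:epi} is undecidable for
every $k\ge2$. Theorem \ref{thm:one}, a reformulation of the known scalar
results, decides it for $k=1$ by finitely many sign checks. The number of
gains in Theorem \ref{thm:main} is therefore the smallest possible.
Corollary \ref{cor:list} adds that every recursively enumerable system of
valid polynomial inequalities misses some valid linear EPI. These
statements concern inequalities that hold for all block lengths. We make
no undecidability claim for a fixed block length.

\section{Mathematical preliminaries}

This section collects three facts about the channel, three matrix lemmas,
a device for combining constraints, and the undecidable problem from which
we reduce.

Norms and traces are normalized by $d$ and include an expectation. For a
random vector $\xi$ we write $\|\xi\|^2=\E|\xi|^2/d$. For random square
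matrices we write
\[
\tau(M)=\frac{\E\tr M}{d},\quad
\langle M,M'\rangle=\tau(M^TM'),\quad
\|M\|^2=\langle M,M\rangle,\quad
\|M\|_1=\tau\big((M^TM)^{1/2}\big),
\]
and $\|M\|_\infty$ is the essential supremum of the spectral norm. In
size $d\times d$,
\begin{equation}\label{eq:norms}
|\tau(M)|\le\|M\|_1\le\|M\|,\qquad
\|M\|^2\le\|M\|_\infty\|M\|_1,\qquad
\|\xi\zeta^T\|_1\le\|\xi\|\,\|\zeta\|.
\end{equation}
Conditional expectation contracts each of these norms. Functions of a
symmetric matrix, such as $M_+$ or $\max(M,I)$, act on its eigenvalues.

\begin{lem}[Payar\'o and Palomar \cite{pp08,pp09}]\label{lem:pp}
The function $N_X$ is nondecreasing and concave, and $N_X(0)=1$. Suppose
that $X$ is finitely supported and $\lambda_a,\lambda_b>0$. Let
$\Phi_{ab}$ be the conditional cross-covariance matrix of $X_a$ and $X_b$
given the output, and put $g_a=\tau(\Phi_{aa})$. Then
\begin{equation}\label{eq:pp}
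k\,\partial_aN_X=N_X\,g_a,\qquad
-k\,\partial_a\partial_bN_X
=N_X\Big(\|\Phi_{ab}\|^2-\frac{g_ag_b}{k}\Big).
\end{equation}
\end{lem}
\begin{IEEEproof}
Take $n=kd$ in \cite[Th.~2]{pp08} and in the gradient formula of
\cite{gsv}, and sum over the coordinates of each block. Blocks with zero
gain contribute only a constant to $h$.
\end{IEEEproof}

In particular, with the componentwise order,
\begin{equation}\label{eq:scale}
N_X(\lambda')\le t\,N_X(\lambda)\qquad
\text{whenever }\lambda'\le t\lambda\text{ and }t\ge1.
\end{equation}

\begin{lem}\label{lem:cont}
If \eqref{eq:epi} fails for some input, then it fails for a finitely
supported input of the same block length with rational atoms and
probabilities.
\end{lem}
\begin{IEEEproof}
Let $f(V)=I(V;V+W)$. Split $W$ into independent parts of variances $1-t$
and $t$. Data processing, followed by the concavity of mutual information
in the signal-to-noise ratio \cite{gsv}, gives
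\[
f(V+V')\le f\big(V/\sqrt{1-t}\big)+f\big(V'/\sqrt t\big)
\le\frac{f(V)}{1-t}+\frac{\E|V'|^2}{2t}
\]
for any jointly distributed $V,V'$. Hence $N_X(\lambda)$ is continuous in
$X$ in mean square. The stated inputs are dense in that sense.
\end{IEEEproof}

The next lemma is the standard random coding formula for a sum of
independent Gaussian codebooks, which we call layers.

\begin{lem}[Superposition codes]\label{lem:code}
Let $\Delta_1,\dots,\Delta_L\succeq0$ have size $kd$, let
$R_1,\dots,R_L\ge0$, and define
\begin{equation}\label{eq:code}
\log N_\infty(\lambda)=\frac{2}{kd}\min_{T\subseteq\{1,\dots,L\}}
\Big\{\sum_{l\in T}R_l+
\frac12\log\det\Big(I+\Lambda\sum_{l\notin T}\Delta_l\Big)\Big\}.
\end{equation}
On any finite set of gain vectors, $N_\infty$ is a limit of functions
$N_X$ with $X$ finitely supported.
\end{lem}
\begin{IEEEproof}
For layer $l$ draw $\lceil e^{\nu R_l}\rceil$ words, each made of $\nu$
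independent $\mathcal N(0,\Delta_l)$ letters. Select one word $Z_l$
uniformly and independently in each layer, and let $X=\sum_lZ_l$. For
fixed codebooks, and after regrouping coordinates, this is a finitely
supported input of block length $\nu d$. Let $I_\nu$ be its mutual
information with the output $Y$, and let $F$ be the minimum in
\eqref{eq:code}. It suffices to show that $I_\nu/\nu\to F$ in $L^1$ over
the choice of codebooks.

Let $\hat\Delta_l$ be the empirical second moment of the letters of
codebook $l$. Revealing the selected words in $T$ and using the Gaussian
entropy bound, we get
\[
I_\nu\le\sum_{l\in T}\log\lceil e^{\nu R_l}\rceil+
\frac\nu2\log\det\Big(I+\Lambda\sum_{l\notin T}\hat\Delta_l\Big).
\]
Since $\hat\Delta_l\to\Delta_l$ in $L^1$, we have
$\E(I_\nu/\nu-F)_+\to0$.

For the other direction, let $p_T$ be the density of $Y$ given
$(Z_l)_{l\in T}$ when all the $Z_l$ are Gaussian. Put
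$\iota_T=\log(p_{\{1,\dots,L\}}(Y)/p_T(Y))$. Given the selected indices,
the selected words and $Y$, the output density of the code at $Y$ has mean
at most $\sum_Tp_T(Y)\prod_{l\in T}e^{-\nu R_l}$. By Jensen's inequality,
\[
\E I_\nu\ge\E\min_T\Big\{\nu\sum_{l\in T}R_l+\iota_T\Big\}-L\log2.
\]
Each $\iota_T$ is a sum of $\nu$ i.i.d.\ integrable terms with mean
$\frac12\log\det(I+\Lambda\sum_{l\notin T}\Delta_l)$. Thus
$\liminf\E I_\nu/\nu\ge F$, and the two bounds give convergence in $L^1$.
\end{IEEEproof}

In the following three lemmas the matrices are random and the blocks have
size $d\times d$.

\begin{lem}\label{lem:clip}
Let $\Phi=\left[\begin{smallmatrix}A&B\\B^T&A'\end{smallmatrix}\right]
\succeq0$ and $0\le a,a'\le c$. There is a matrix $\tilde B$ with
$\|\tilde B\|_\infty\le2c$ and
$\|B-\tilde B\|^2\le4\|A-aI\|^2+4\|A'-a'I\|^2$.
\end{lem}
\begin{IEEEproof}
With $G=\diag(A-aI,A'-a'I)$ we have
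$\Phi\preceq2\diag(A,A')\preceq2cI+2G$. By Weyl's monotonicity theorem,
$\|(\Phi-2cI)_+\|\le2\|G\|$. Take for $\tilde B$ the upper right block of
$\min(\Phi,2cI)$.
\end{IEEEproof}

\begin{lem}\label{lem:polar}
Let $\left[\begin{smallmatrix}A&Z\\Z^T&A'\end{smallmatrix}\right]
\succeq0$ with $\|A-I\|\le\delta$ and $\|A'-I\|\le\delta$. Write $Z=MU$
with $M\succeq0$ and $U$ orthogonal. Then
$\|Z-U\|^2\le1-\|Z\|^2+2\delta(1+\delta)$.
\end{lem}
\begin{IEEEproof}
Multiplying by $[I,-U]$ on the left and by its transpose on the right
gives $M\preceq(A+UA'U^T)/2$. Hence $\|M\|^2\le\tau(M)+\delta\|M\|$, and
in particular $\|M\|\le1+\delta$. Insert the resulting lower bound on
$\tau(M)$ into $\|Z-U\|^2=\|M\|^2-2\tau(M)+1$.
\end{IEEEproof}

\begin{lem}\label{lem:round}
Let $C_1,\dots,C_p\succeq0$ have sum $F$, with $\|F-I\|_1\le\delta$. There
are $\hat C_i\succeq0$ with sum $I$ and
$\|C_i-\hat C_i\|_1\le\delta+2\sqrt{\delta(1+\delta)}$.
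\end{lem}
\begin{IEEEproof}
Put $G=\max(F,I)^{-1/2}$ and $\hat C_i=GC_iG+(I-F)_+/p$. These matrices
sum to $I$. In $C_i-GC_iG=(I-G)C_i+GC_i(I-G)$, each term has
$\|\cdot\|_1$-norm at most $\|(I-G)C_i^{1/2}\|\,\|C_i^{1/2}\|$. The
squares of these two factors are at most $\tau((I-G)^2F)\le\delta$ and
$\tau(F)\le1+\delta$, respectively.
\end{IEEEproof}

Next we show how a sequence of tests, each reliable only when the earlier
ones are nearly passed, can be merged into one unconditional inequality.

\begin{lem}\label{lem:penalty}
Let $D_1,\dots,D_r$ be real functions on a set, with $D_1\ge0$, and let
$K,\alpha>0$ be rational. Suppose that for every $j\ge2$:
\begin{enumerate}
\item $D_j\ge-K(1+D_1)$ everywhere;
\item for every $\delta\in(0,1]$, $D_j\ge-K\delta^\alpha$ wherever
$D_1,\dots,D_{j-1}\le\delta$.
\end{enumerate}
From $r,K,\alpha$ and a rational $\gamma>0$ one can compute nonnegative
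rationals $\kappa_0\le\gamma$ and $\kappa_1,\dots,\kappa_{r-1}$ such that
\[
\mathcal D=\kappa_0+\sum_{j=1}^{r-1}\kappa_jD_j+D_r
\ \ge\ \max(0,D_1,\dots,D_r).
\]
\end{lem}
\begin{IEEEproof}
For $r=1$ take $\mathcal D=D_1$. For $r>1$ choose a rational
$\delta\in(0,1]$ with $K\delta^\alpha\le\gamma/2$, and put
$K'=K(1+1/\delta)$. Let $\mathcal D'$ be the function obtained for $r-1$
with tolerance $\gamma/(2K'+2)$. Where $\mathcal D'\le\delta$ we have
$D_r\ge-\gamma/2$. Elsewhere $D_r\ge-K(1+\mathcal D')\ge-K'\mathcal D'$.
Thus $\mathcal D=D_r+\gamma/2+(K'+1)\mathcal D'$ dominates both
$\mathcal D'$ and $D_r$.
\end{IEEEproof}

Finally, a \emph{game} will mean a finite set $J$, a partition of $J$ into
classes $J_x$, and rational weights $w_{ij}\ge0$ for $i,j\in J$. A
\emph{strategy of size $d$} is a family of real $d\times d$ matrices
$P_i\succeq0$ with $\sum_{i\in J_x}P_i=I$ for every class. Its
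\emph{loss} is $\sum_{i,j}w_{ij}\tau(P_iP_j)$.

\begin{prp}[Ji, Natarajan, Vidick, Wright and Yuen \cite{mip}]
\label{prp:mip}
From a Turing machine one can compute a game with the following
properties. If the machine halts on the empty input, some strategy has
loss $0$. Otherwise every strategy, of any size, has loss at least $1/2$.
\end{prp}
\begin{IEEEproof}
We translate \cite[Sec.~12]{mip}, as is done in \cite[Sec.~4]{wyd}. Let
$J$ be the disjoint union of the question--answer pairs of the two players
in the nonlocal game of \cite{mip}, with one class for each player and
question. If $i$ belongs to the first player, $j$ belongs to the second,
and the answers are rejected, let $w_{ij}$ be the probability of the pair
of questions. All other weights are zero.

A strategy in our sense can be played on a maximally entangled state, and
its loss is then the probability of rejection. If the machine does not
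halt, this probability is at least $1/2$.

If the machine halts, \cite{mip} provides a perfect finite-dimensional
projective strategy on a state $\psi$, with
$(P\otimes I)\psi=(I\otimes P)\psi$ for each of its projections $P$. The
projections then preserve the support of the first marginal of $\psi$, and
$P_iP_j$ vanishes on that support when $w_{ij}>0$. Restrict to the support
and regard it as a real vector space.
\end{IEEEproof}

\section{Main result of the paper}

We first settle the case of one gain, and then show that a second gain
makes the problem undecidable.

\subsection{Warm up: A single gain}

The following statement is implicit in the analysis of superposition codes
in \cite{mgs,bs}. We prove it for completeness.

\begin{thm}\label{thm:one}
Let $k=1$. On any finite set of gains, every nondecreasing concave
function $\varphi$ on $[0,\infty)$ with $\varphi(0)=1$ is a limit of
functions $N_X$, with unrestricted block length. Consequently,
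\eqref{eq:epi} is valid if and only if
\[
\sum_rc_r\ge0\qquad\text{and}\qquad
\sum_rc_r\min(\lambda^{(r)},\lambda^{(r')})\ge0\quad\text{for every }r'.
\]
\end{thm}
\begin{IEEEproof}
We may assume that $\varphi$ is piecewise linear with breakpoints
$0=x_0<x_1<\dots<x_L$ and is constant after $x_L$. On the piece that
starts at $x_l$ it is proportional to $1+p_l\lambda$, where
$p_0\ge\dots\ge p_L=0$. Define the nondecreasing functions
\[
y_l(\lambda)=\frac12\log\frac{1+p_{l-1}\lambda}{1+p_l\lambda},
\]
and apply Lemma \ref{lem:code} with $d=1$, $\Delta_l=p_{l-1}-p_l$ and
$R_l=y_l(x_l)$. Adding the layers in decreasing order of $l$ and using the
concavity of the logarithm, we find
$\frac12\log(1+\lambda\sum_{l\notin T}\Delta_l)
\ge\sum_{l\notin T}y_l(\lambda)$. Equality holds when $T$ is an initial
segment. So the minimum in \eqref{eq:code} is attained at
$T=\{l\ge1:x_l\le\lambda\}$, and it equals
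$\sum_ly_l(\min(\lambda,x_l))=\frac12\log\varphi(\lambda)$.

The criterion follows from Lemma \ref{lem:pp}, because on the given gains
the functions $\varphi-1$ are exactly the nonnegative combinations of the
functions $\min(\lambda,\lambda^{(r')})$.
\end{IEEEproof}

\subsection{Undecidability for two or more gains}

\begin{thm}\label{thm:main}
Fix $k\ge2$. From a Turing machine one can compute a linear EPI with $k$
gains that is valid, meaning true for all inputs of all block lengths, if
and only if the machine does not halt on the empty input. Validity of
linear EPIs with $k$ gains is therefore undecidable. More precisely, it is
complete for the complements of recursively enumerable sets.
\end{thm}

The idea is to lay the game out on a grid in the plane of the first two
gains. In the halting case we use a superposition code with two families
of layers. The layers of one family become decodable across nearly
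vertical lines, and those of the other across nearly horizontal lines. At
position $(i,j)$ the conditional covariances of $X_1$ and of $X_2$ are
nearly multiples of the identity, while their cross-covariance contains
$P_i+P_j$. By \eqref{eq:pp}, the mixed derivative of $N_X$ then reveals
$\tau(P_iP_j)$. The main work is to show that \emph{every} input with
similar derivatives yields a strategy.

\smallskip
\emph{The grid.} Take the game of Proposition \ref{prp:mip} and relabel
its elements so that $J=\{3,5,\dots,m-1\}$, with $m\ge4$ even. For
$0\le i,j\le m$ put
\[
S=3m,\quad \eps=\frac1{2S},\quad
a_{ij}=5(m-i)+5\eps^2(m-j),\quad
b_i=\Big\lfloor\frac{9(m-i)}2\Big\rfloor,\quad \beta=2\eps b_0 .
\]
The \emph{nodes} are the pairs $v=(s,t)\in\{0,\dots,S\}^2$, and the
\emph{main nodes} are $[i,j]=(3i,3j)$. Let $\rho_s$ equal $\eps/2$,
$2\eps$ or $\eps$ according as $s\equiv1$, $2$ or $0\pmod3$. A horizontal
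edge $e:(s-1,t)\to(s,t)$ is given the \emph{slope} $\rho_e=\rho_s$. A
vertical edge $e:(s,t-1)\to(s,t)$ is given the slope $\rho_e=1/\rho_t$.

For $\eta>0$ and $\theta\in[1,2]^2$, define the gain vectors
\[
\lambda_v=\eta\,(3s+\theta_1,\,3t+\theta_2,\,0,\dots,0),\qquad
\lambda^*=\eta\,(3S+2)(1,\dots,1).
\]
As $\theta$ varies, $\lambda_v$ sweeps out a square, the \emph{window} of
$v$.

\smallskip
\emph{The tests.} Let $N$ be a function that is smooth on each window. For
$a\in\{1,2\}$ and an edge $e:v\to v'$, put
\begin{align*}
\omega_a(v,c)&=\Big[-k\,\partial_a^2N
 -\Big(1-\frac1k\Big)\big(2ck\,\partial_aN-c^2N\big)\Big](\lambda_v),\\
u_{ij}&=-k\,\partial_1\partial_2N(\lambda_{[i,j]})+a_{ij}a_{ji}/k,\\
\ell_e&=\frac k2\big[\rho_e\partial_1N+\rho_e^{-1}\partial_2N\big](\lambda_v)
 -\frac k2\big[\rho_e\partial_1N+\rho_e^{-1}\partial_2N\big](\lambda_{v'}).
\end{align*}
Let $\sigma_{ij}$ be the sum of $\ell_e$ along the path from $[i,j]$ to
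$[m,m]$ that runs first horizontally and then vertically. Put
\[
\mu_{ij}=\frac{u_{ij}}{\eps^2}-2(b_i+b_j)\frac{\sigma_{ij}}{\eps}
+(b_i+b_j)^2,\qquad
p_{ij}=\frac{\mu_{ij}-\mu_{im}-\mu_{mj}}2 .
\]
In the following eight tests, $\pi$ ranges over the directed paths from
$[0,0]$ to $[m,m]$, and unrestricted indices range over $0,\dots,m$:
\begin{align*}
D_1&=N(\lambda_{[m,m]})-1+\sum_{i,j}
 \big(\omega_1([i,j],a_{ij})+\omega_2([i,j],a_{ji})\big),\\
D_2&=\frac{u_{10}}{\beta-5\eps}+5\eps-\frac{u_{00}}\beta,\\
D_3&=\sum_\pi\Big(\sum_{e\in\pi}\ell_e-\beta\Big),\\
D_4&=\sum_{i,j\text{ even}}\mu_{ij},\\
D_5&=\sum_i(\mu_{im}-\mu_{i0}+\mu_{mi}-\mu_{0i}),\\
D_6&=\sum_i(\mu_{im}+\mu_{mi}-2p_{ii}),\\
D_7&=\sum_x\Big(\sum_{i,j\in J_x}p_{ij}
 -2\sum_{i\in J_x}\Big(\frac{\sigma_{im}}\eps-b_i\Big)+1\Big),\\
D_8&=\sum_{i,j\in J}w_{ij}p_{ij}-\frac12 .
\end{align*}
Each $D_j$ is affine in the values of $N$ and of its first two derivatives
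at the points $\lambda_v$. Its coefficients are rational and do not depend
on $\eta$ or $\theta$. The two properties of the tests that we need are
proved in Appendices \ref{app:sound} and \ref{app:code}.

\begin{prp}\label{prp:sound}
One can compute $K$ and $\alpha$ from the game so that the following holds
for every $d$. Suppose that all strategies of size $d$ have loss at least
$1/2$. Regard the tests, evaluated on $N_X$, as functions of
$(X,\eta,\theta)$, where $X$ is a finitely supported input of block length
$d$. Then $D_1,\dots,D_8$ satisfy the hypotheses of Lemma
\ref{lem:penalty}.
\end{prp}

\begin{prp}\label{prp:complete}
One can compute $K_0$ and $\eta_0>0$ from the game so that the following
holds. If some strategy has loss $0$ and $0<\eta\le\eta_0$, then there is
a function $N_\infty$ of the form \eqref{eq:code} that is smooth on each
window, has $N_\infty(\lambda^*)\le2$, and satisfies, for every $\theta$,
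\[
|D_j|\le K_0\eta\quad(1\le j\le7),\qquad |D_8+\tfrac12|\le K_0\eta .
\]
\end{prp}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Use the constants of Proposition \ref{prp:sound} and $\gamma=1/8$ to
compute the combination $\mathcal D$ of Lemma \ref{lem:penalty}. Fix a
rational $\eta\in(0,\eta_0]$ with
$K_0\eta(1+\sum_{j=1}^7\kappa_j)\le1/8$. Neither choice requires knowing
whether the machine halts. In the situation of Proposition
\ref{prp:sound} we have $\mathcal D\ge0$ for all $\theta$. In that of
Proposition \ref{prp:complete} we have $\mathcal D\le-1/4$ for all
$\theta$.

It remains to replace the derivatives by finitely many values. The
probability density
$\chi(\theta)=\prod_{a=1}^230(\theta_a-1)^2(2-\theta_a)^2$ vanishes,
together with its gradient, on the boundary of $[1,2]^2$. Integration by
parts gives
\begin{equation}\label{eq:parts}
\overline{\mathcal D}(N):=\int\mathcal D\,\chi\,d\theta
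=c_0+\sum_v\int N(\lambda_v)\,\chi_v(\theta)\,d\theta,
\end{equation}
with a computable rational $c_0$ and computable rational polynomials
$\chi_v$. Choose a positive integer $K_1\ge\sum_v\int|\chi_v|$ and put
$L=32K_1$.

Divide $[1,2]^2$ into $L^2$ equal squares. In \eqref{eq:parts}, replace
$N(\lambda_v)$ on each square by its value at the lower left corner, and
replace $c_0$ by $c_0N(0)$. Then add $N(\lambda^*)/32$. The result
$\mathcal I(N)$ has the form of the left side of \eqref{eq:epi}.

For $N=N_X$, monotonicity and \eqref{eq:scale} show that passing to the
corner changes $N(\lambda_v)$ by at most $N(\lambda^*)/L$. By Lemma
\ref{lem:code} the same is true for $N=N_\infty$. In both cases,
\begin{equation}\label{eq:sandwich}
\overline{\mathcal D}(N)\le\mathcal I(N)
\le\overline{\mathcal D}(N)+N(\lambda^*)/16 .
\end{equation}
Together with Lemmas \ref{lem:cont} and \ref{lem:code}, this has two
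consequences.
\begin{enumerate}
\item[(a)] If all strategies of size $d$ have loss at least $1/2$, then
$\mathcal I(N_X)\ge0$ for every input of block length $d$.
\item[(b)] If some strategy has loss $0$, then
$\mathcal I(N_\infty)\le-1/8$. Hence some finitely supported input has
$\mathcal I(N_X)\le-1/16$ and $N_X(\lambda^*)\le3$.
\end{enumerate}
By Proposition \ref{prp:mip}, the inequality $\mathcal I(N_X)\ge0$ is
valid exactly when the machine does not halt.

Finally, the invalid inequalities can be enumerated. It suffices to search
through the inputs of Lemma \ref{lem:cont}. Their outputs are finite
Gaussian mixtures, whose entropies can be computed to any accuracy.
\end{IEEEproof}

The first corollary rules out an effective completion of the multivariate
EPI by polynomial inequalities, even if infinitely many of them may be
used at once. Here a \emph{polynomial EPI} is an inequality
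$q(N_X(\lambda^{(1)}),\dots,N_X(\lambda^{(r)}))\ge0$, where $q$ is a
polynomial with rational coefficients and the gains are rational. Validity
is defined as before.

\begin{cor}\label{cor:list}
Let $k\ge2$. For every recursively enumerable list of valid polynomial
EPIs with $k$ gains, there is a nondecreasing concave function $\varphi$
on $\Q_{\ge0}^k$, with $\varphi(0)=1$, that satisfies the whole list and
violates a valid linear EPI.
\end{cor}
\begin{IEEEproof}
Suppose not, and append to the list all rational instances of monotonicity
and concavity. Given a machine, compute $\mathcal I$ and $\lambda^*$.
Consider the functions $\varphi$ on $\Q_{\ge0}^k$ with
\[
\varphi(0)=1,\qquad
1\le\varphi(\lambda)\le3\max\big(1,\max_a\lambda_a/\lambda^*_a\big),
\qquad\mathcal I(\varphi)\le-1/16 .
\]
They form a compact set in the product topology.

If the machine does not halt, none of them satisfies the whole list. By
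compactness, some finite part of the list already excludes them all.
Whether a given finite part does so is a question about finitely many real
variables, and is decidable \cite{tarski}. If the machine halts, no finite
part does so, by (b) and \eqref{eq:scale}. We could thus enumerate the
machines that do not halt, which is impossible.
\end{IEEEproof}

\begin{cor}\label{cor:length}
Let $k\ge2$. No computable function of a linear EPI with $k$ gains bounds,
for all invalid EPIs, the least block length of a counterexample.
\end{cor}
\begin{IEEEproof}
Let $d_0$ be the value of such a function at $\mathcal I$. By (a) and
Proposition \ref{prp:mip}, the machine would halt if and only if some
strategy of size at most $d_0$ had loss below $1/2$. The latter is
decidable \cite{tarski}.
\end{IEEEproof}

\section{Conclusion}

For linear inequalities that hold at every block length, the step from one
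gain to two changes the nature of the problem. With one gain, Costa's
concavity, monotonicity and the normalization $N_X(0)=1$ imply all of
them. With two gains on blocks of equal length, the concavity theorem of
Payar\'o and Palomar can be strengthened, and so can every recursively
enumerable system of valid polynomial inequalities that contains it.
Moreover, validity cannot be settled by checking block lengths up to a
computable bound. The inequalities produced by our reduction are very
long, and it would be interesting to know for how few terms in
\eqref{eq:epi} validity remains decidable.

\appendices

\section{Extraction of a strategy from an arbitrary input}
\label{app:sound}

Here we prove Proposition \ref{prp:sound}. Only the first two blocks are
observed, so we write $X=(X_1,X_2)$. All constants implied by $O(\cdot)$
come from the explicit estimates below. They can be computed from $k$ and
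the game, and do not depend on $d$, $X$, $\eta$ or $\theta$.

Place all the observations on one probability space by using the processes
$Y_a(z)=zX_a+W_a(z)$, where $W_1,W_2$ are independent Brownian motions in
$\R^d$, independent of $X$. Let $\F_v$ be generated by $Y_1$ and $Y_2$ up
to the times given by the first two coordinates of $\lambda_v$. These
$\sigma$-fields increase along edges. The endpoints of the two paths form
a sufficient statistic, so \eqref{eq:pp} holds at $\lambda_v$ with
\[
\Phi_v=\operatorname{Cov}(X\mid\F_v)
=\begin{bmatrix}A_v&B_v\\B_v^T&A'_v\end{bmatrix}.
\]
Write $\E_v$ for conditional expectation given $\F_v$. A double subscript
$ij$ on $\F$, $\E$, $\Phi$, $A$, $A'$ or $B$ refers from now on to the
main node $[i,j]$. For an edge $e:v\to v'$, the increment
$\xi^e=(\xi_1^e,\xi_2^e)=\E_{v'}X-\E_vX$ satisfies
\begin{equation}\label{eq:mart}
\Phi_v-\E_v\Phi_{v'}=\E_v\big[\xi^e(\xi^e)^T\big].
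\end{equation}

\subsection{Global bounds}

By \eqref{eq:pp}, and because $k\ge2$,
\begin{equation}\label{eq:omega}
\omega_1(v,c)=N_X(\lambda_v)\Big(\|A_v-g_1I\|^2
+\Big(1-\frac1k\Big)(g_1-c)^2\Big)
\ge\frac12N_X(\lambda_v)\,\|A_v-cI\|^2 .
\end{equation}
The same holds for $\omega_2$ and $A'_v$. Hence $D_1\ge0$, and
$1\le N_X(\lambda_v)\le1+D_1$ at every node.

At the node $[0,0]$, the bound $g_a\le c+1+(g_a-c)^2$ and
\eqref{eq:omega} give $N_Xg_a=O(1+D_1)$. At any other node $g_a$ is no
larger, and $N_X$ is larger by a factor of at most $3S+2$, by
\eqref{eq:scale}. So all the first derivatives in the tests are
$O(1+D_1)$.

At a main node, $0\le-k\partial_a^2N_X\le\omega_a+2ck\,\partial_aN_X$,
where $c$ is the constant used in $D_1$. Concavity gives
$2|\partial_1\partial_2N_X|\le-\partial_1^2N_X-\partial_2^2N_X$. Therefore
$|D_j|=O(1+D_1)$ for all $j$, which is the first hypothesis of Lemma
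\ref{lem:penalty}.

For the second hypothesis, fix $\delta\in(0,1]$. Call a quantity
\emph{small} if it is $O(\delta^\alpha)$ for an explicit rational
$\alpha>0$. The symbol $\approx$ means that the difference is small. It is
measured by absolute value for numbers, by $\|\cdot\|$ for vectors, and by
$\|\cdot\|_1$ for matrices. We go through the tests in order. For each
$j\ge2$ we show that $D_j$ is nonnegative up to a small error, assuming
$D_1,\dots,D_{j-1}\le\delta$. We then add the assumption $D_j\le\delta$.

\subsection{The diagonal blocks are white}

Assume $D_1\le\delta$. At every node $N_X\approx1$ and $g_a=O(1)$, so all
increments have norm $O(1)$. By \eqref{eq:omega},
\begin{equation}\label{eq:white}
\|A_{ij}-a_{ij}I\|\quad\text{and}\quad\|A'_{ij}-a_{ji}I\|
\quad\text{are small}.
\end{equation}
Since $a_{mm}=0$, \eqref{eq:norms} also gives $B_{mm}\approx0$.

Call a random matrix \emph{regular} if it lies at small
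$\|\cdot\|$-distance from a matrix with $\|\cdot\|_\infty=O(1)$. By Lemma
\ref{lem:clip} and \eqref{eq:white}, each $B_{ij}$ is regular. In
particular $\|B_{ij}\|=O(1)$, and \eqref{eq:pp} yields
\begin{equation}\label{eq:u}
u_{ij}\approx\|B_{ij}\|^2 .
\end{equation}
Regularity is preserved by conditional expectations, by orthogonal
factors, and by linear combinations with $O(1)$ coefficients. By
\eqref{eq:norms},
\begin{equation}\label{eq:upgrade}
\text{if $M$ and $M'$ are regular and $M\approx M'$, then $\|M-M'\|$ is
small.}
\end{equation}

\subsection{A common basis for the two blocks}

The matrix $\Phi_{00}-\E_{00}\Phi_{10}$ is positive semidefinite. By
\eqref{eq:white}, its diagonal blocks lie at small $\|\cdot\|$-distance
from $5I$ and $5\eps^2I$. Write its upper right block as $5\eps Z$, and
let $U$ be an orthogonal polar factor of $Z$, chosen
$\F_{00}$-measurably. After rescaling the blocks, Lemma \ref{lem:polar}
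gives $1-\|Z\|^2\ge\|Z-U\|^2$ up to a small error.

Write $\E_{00}B_{10}=(\beta-5\eps)Z'$, and note that $\beta>5\eps$. Then
$B_{00}=(\beta-5\eps)Z'+5\eps Z$, so
\[
\frac{\|B_{00}\|^2}{\beta}=(\beta-5\eps)\|Z'\|^2+5\eps\|Z\|^2
-\frac{5\eps(\beta-5\eps)}{\beta}\|Z-Z'\|^2 .
\]
Also $\|B_{10}\|\ge(\beta-5\eps)\|Z'\|$. Using \eqref{eq:u} we obtain, up
to a small error,
\[
D_2\ge5\eps\|Z-U\|^2+\frac{5\eps(\beta-5\eps)}{\beta}\|Z-Z'\|^2 .
\]

Assume now $D_2\le\delta$. Then $B_{00}\approx\beta U$. Replace $X_2$ by
$UX_2$, keeping the $\sigma$-fields. As $U$ is measurable at every node,
this turns $B_v$ into $B_vU^T$ and $A'_v$ into $UA'_vU^T$. The numbers
$g_a$ and the relations \eqref{eq:mart}--\eqref{eq:upgrade} are preserved,
and now $B_{00}\approx\beta I$.

\subsection{Parallel edges carry the same increment}

For an edge $e:v\to v'$, \eqref{eq:pp} and \eqref{eq:mart} give
\begin{equation}\label{eq:edge}
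\ell_e\approx\frac{\rho_e\|\xi^e_1\|^2+\rho_e^{-1}\|\xi^e_2\|^2}2
=\tau(B_v)-\tau(B_{v'})+\frac{\|\xi^e_2-\rho_e\xi^e_1\|^2}{2\rho_e}.
\end{equation}
Along a path from $[0,0]$ to $[m,m]$ the traces telescope to
$\tau(B_{00})-\tau(B_{mm})\approx\beta$. Hence
\[
D_3\approx\sum_\pi\sum_{e\in\pi}
\frac{\|\xi^e_2-\rho_e\xi^e_1\|^2}{2\rho_e}\ge0 .
\]
Assume now $D_3\le\delta$. Every edge lies on some path, so
\begin{equation}\label{eq:slope}
\xi_2^e\approx\rho_e\,\xi_1^e\qquad\text{for every edge }e.
\end{equation}
Define the regular matrices
\[
M_{ij}=B_{ij}/\eps-(b_i+b_j)I,\qquad C_i=M_{im},\qquad C'_j=M_{mj},
\]
and recall that $b_m=0$. We draw three conclusions from \eqref{eq:slope}.

First, \eqref{eq:edge} and \eqref{eq:u} show that
\begin{equation}\label{eq:mu}
\sigma_{ij}\approx\tau(B_{ij}),\qquad\mu_{ij}\approx\|M_{ij}\|^2 .
\end{equation}

Second, consider the unit square with upper right corner $(s,t)$. Its two
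directed paths have the same total increment. Thus the vector
$\zeta=\xi^{\rm bottom}-\xi^{\rm top}$ also equals
$\xi^{\rm left}-\xi^{\rm right}$. By \eqref{eq:slope},
$\zeta_2\approx\rho_s\zeta_1$ and $\zeta_2\approx\zeta_1/\rho_t$. Since
$\rho_s\rho_t\le4\eps^2<1$, we get $\zeta\approx0$. So the increment of
any horizontal edge is close to that of the corresponding edge in the top
row. Summing \eqref{eq:mart} along the row of $[i,j]$ and along the top
row, and using \eqref{eq:norms}, we find
$B_{ij}-\E_{ij}B_{mj}\approx\E_{ij}[B_{im}-B_{mm}]$. That is,
\begin{equation}\label{eq:add}
M_{ij}\approx\E_{ij}[C_i+C'_j].
\end{equation}

Third, let $i$ be odd. Put $\Gamma=\Phi_{im}-\E_{im}\Phi_{i+1,m}$, with
blocks $\Gamma_{ab}$. This is the sum of $\E_{im}[\xi^e(\xi^e)^T]$ over
three edges with slopes $\eps/2$, $2\eps$ and $\eps$. By
\eqref{eq:slope},
\[
\Gamma_{12}-\frac25\Big(\eps\Gamma_{11}+\frac{\Gamma_{22}}\eps\Big)
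\approx\sum_e\Big(\rho_e-\frac25\Big(\eps+\frac{\rho_e^2}\eps\Big)\Big)
\E_{im}\big[\xi_1^e(\xi_1^e)^T\big].
\]
The three coefficients are $0$, $0$ and $\eps/5$, so the right side is
positive semidefinite. By \eqref{eq:white}, $\Gamma_{11}\approx5I$ and
$\Gamma_{22}\approx5\eps^2I$, so the left side is
$\approx\Gamma_{12}-4\eps I$. Since $b_i-b_{i+1}=4$, we conclude that
\begin{equation}\label{eq:psd}
C_i-\E_{im}C_{i+1}\approx C_i^+\quad\text{for some }C_i^+\succeq0
\qquad(i\text{ odd}).
\end{equation}

\subsection{The strategy}

By \eqref{eq:mu}, $D_4\approx\sum_{i,j\text{ even}}\|M_{ij}\|^2\ge0$.
Assume $D_4\le\delta$. Then $C_i\approx0$ and $C'_i\approx0$ for even $i$.
In particular, \eqref{eq:psd} gives $C_i\approx C_i^+$ for odd $i$.

Now \eqref{eq:add} gives $M_{i0}\approx\E_{i0}C_i$ and
$M_{0i}\approx\E_{0i}C'_i$. By \eqref{eq:upgrade}, \eqref{eq:mu} and the
Pythagorean identity for conditional expectations,
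\[
D_5\approx\sum_i\big(\|C_i-\E_{i0}C_i\|^2+\|C'_i-\E_{0i}C'_i\|^2\big)
\ge0 .
\]
Assume $D_5\le\delta$. Since $\F_{ij}$ contains both $\F_{i0}$ and
$\F_{0j}$, the conditional expectation in \eqref{eq:add} can be removed:
$M_{ij}\approx C_i+C'_j$. Thus the same random matrix $C_i$ appears at all
the nodes $[i,j]$. By \eqref{eq:upgrade} and \eqref{eq:mu},
$p_{ij}\approx\langle C_i,C'_j\rangle$, and so
\[
D_6\approx\sum_i\|C_i-C'_i\|^2\ge0 .
\]
Assume $D_6\le\delta$. Then $p_{ij}\approx\langle C_i,C_j\rangle$. As
$\sigma_{im}/\eps-b_i\approx\tau(C_i)$, we get
\[
D_7\approx\sum_x\Big\|\sum_{i\in J_x}C_i-I\Big\|^2\ge0 .
\]

Finally, assume $D_7\le\delta$. Apply Lemma \ref{lem:round} to the
matrices $C_i^+$, one class $J_x$ at a time. It gives random matrices
$\hat C_i\approx C_i$, $i\in J$, every realization of which is a strategy
of size $d$. They satisfy $\|\hat C_i\|_\infty\le1$, so
\eqref{eq:upgrade} gives $p_{ij}\approx\tau(\hat C_i\hat C_j)$. Every
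realization has loss at least $1/2$ by hypothesis. Therefore
\[
D_8\approx\sum_{i,j\in J}w_{ij}\,\tau(\hat C_i\hat C_j)-\frac12\ge0 .
\]
This verifies the second hypothesis of Lemma \ref{lem:penalty} for all the
tests, and proves Proposition \ref{prp:sound}.

\section{Evaluation of the tests on a superposition code}
\label{app:code}

Here we prove Proposition \ref{prp:complete}. Let $(P_i)_{i\in J}$ be a
strategy of size $d$ with loss $0$, and put $P_i=0$ for the other
$i\in\{0,\dots,m\}$. The implied constants are again computable from $k$
and the game. They do not depend on $d$ or on the strategy.

\subsection{The layers}

For $1\le l\le m$ let $Q_l=I-P_l$ if $l$ is odd and $Q_l=P_{l-1}$ if $l$
is even. Then $0\preceq Q_l\preceq I$ and
$\sum_{l>i}(4I+Q_l)=b_iI+P_i$. The first family of layers is
\[
\Delta_{3l-2}=\begin{bmatrix}4&2\eps\\2\eps&\eps^2\end{bmatrix}
\otimes(I-Q_l),\quad
\Delta_{3l-1}=\begin{bmatrix}1&2\eps\\2\eps&4\eps^2\end{bmatrix}
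\otimes(I-Q_l),\quad
\Delta_{3l}=\begin{bmatrix}5&5\eps\\5\eps&5\eps^2\end{bmatrix}
\otimes Q_l .
\]
The $2\times2$ factor of $\Delta_s$ is a positive multiple of
$(1,\rho_s)^T(1,\rho_s)$. The three layers above sum to
\[
\begin{bmatrix}5I&\eps(4I+Q_l)\\ \eps(4I+Q_l)&5\eps^2I\end{bmatrix}.
\]
The second family consists of the matrices $\Delta'_s$ obtained from
$\Delta_s$ by exchanging the two blocks. If $k>2$, all layers are padded
with zeros. Let $\vartheta_s$ be the unnormalized trace of the upper left
block of $\Delta_s$. Give both $\Delta_s$ and $\Delta'_s$ the rate
$R_s=\frac32s\eta\,\vartheta_s$, and define $N_\infty$ by \eqref{eq:code}.

For $v=(s,t)$ put $\Sigma_v=\sum_{r>s}\Delta_r+\sum_{r>t}\Delta'_r$. At
the main nodes,
\begin{equation}\label{eq:ideal}
\Sigma_{[i,j]}=\begin{bmatrix}a_{ij}I&B_{ij}\\B_{ij}&a_{ji}I\end{bmatrix},
\qquad B_{ij}=\eps\big((b_i+b_j)I+P_i+P_j\big).
\end{equation}
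In particular, any sum of distinct layers is at most
$\Sigma_{[0,0]}\preceq20mI$. Taking $T=\emptyset$ in \eqref{eq:code} shows
that $1\le N_\infty(\lambda)\le1+O(\eta)$ for $\lambda\le\lambda^*$. So
$N_\infty(\lambda^*)\le2$ if $\eta_0$ is chosen small enough.

\subsection{The decoded layers in each window}

Let $\lambda$ lie in the window of $v=(s,t)$. Placing the layer $\Delta_r$
in $T$ contributes $R_r$ to the expression minimized in \eqref{eq:code}.
Leaving it outside $T$ contributes, whatever is done with the other
layers, an amount between $y/(1+20m(3S+2)\eta)$ and $y$, where
\[
y=\tfrac12\tr(\Lambda\Delta_r)
=\tfrac12(\lambda_1+\rho_r^2\lambda_2)\,\vartheta_r .
\]
This follows by differentiating the log-determinant in the direction
$\Delta_r$. Note also that
$\rho_r^2\lambda_2\le(3S+2)\eta/S^2\le\eta$.

If $r>s$, then $\lambda_1\le(3r-1)\eta$, so $y\le R_r$. If $r\le s$, then
$\lambda_1\ge(3r+1)\eta$, so the contribution is at least $R_r$ provided
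that $20m(3S+2)\eta_0\le1/(3S)$. The second family is symmetric. Hence,
throughout the window, the minimum is attained by placing in $T$ exactly
the layers $\Delta_1,\dots,\Delta_s$ and $\Delta'_1,\dots,\Delta'_t$.
There,
\[
\log N_\infty(\lambda)=\text{constant}
+\frac1{kd}\log\det(I+\Lambda\Sigma_v).
\]
This function is smooth. Direct differentiation shows that $N_\infty$
satisfies \eqref{eq:pp} with the deterministic matrix
$\Sigma_v(I+\Lambda\Sigma_v)^{-1}$ in place of the conditional covariance.
That matrix differs from $\Sigma_v$ by $O(\eta)$ in spectral norm.

\subsection{The values of the tests}

Up to an error $O(\eta)$, we may therefore evaluate the tests by
substituting $1$ for $N$ and $\Sigma_v$ for the conditional covariance in
\eqref{eq:pp}. By \eqref{eq:omega} and \eqref{eq:ideal}, this gives
$D_1=0$ and $u_{ij}=\|B_{ij}\|^2$. Since $P_0=P_1=0$ and $b_0-b_1=5$, we
have $B_{00}=\beta I$ and $B_{10}=(\beta-5\eps)I$. So $D_2=0$.

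Crossing an edge $e$ removes one layer, whose $2\times2$ factor is a
multiple of $(1,\rho_e)^T(1,\rho_e)$. Thus $\ell_e$ equals the decrease
along $e$ of the normalized trace of the upper right block. It follows
that $D_3=0$ and $\sigma_{ij}=\tau(B_{ij})$.

Consequently $\mu_{ij}=\|P_i+P_j\|^2$ and $p_{ij}=\tau(P_iP_j)$. As
$P_i=0$ for even $i$, we get $D_4=D_5=D_6=0$. Finally, $D_7=0$ because the
$P_i$ form a strategy, and $D_8=-1/2$ because its loss is zero. This
proves Proposition \ref{prp:complete}.

\end{document}
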